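\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{On the Optimality of a De la Pe\~{n}a Type Inequality for Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M$ be a stochastic integral with respect to a compensated multivariate point process. Liu, Ulyanov and Wang showed that, if a certain family of exponential compensators is nonpositive, then the probability that $M$ reaches $x$ with quadratic variation at most $v^2$ is at most $e^{-u^2/2}$, where $u=x/v$. We compute the supremum of this probability under their condition. It equals $e^{-u^2/2}$ for every $u\ge1$. For $0<u<1$ it equals the strictly smaller number $\min_{0\le\lambda\le1}(1+(1-u)\lambda)e^{-\lambda+\lambda^2/2}$. If we also require $M$ to be quasi-left continuous, or the compensators to be nonincreasing, the supremum equals $e^{-u^2/2}$ if and only if $u^2$ is an integer. In both cases it is asymptotic to $e^{-u^2/2}$ as $u\to\infty$, so the inequality has no missing factor. As an application, we show that under the same condition the optimized exponential bound for ratios is exact whenever it is at most $e^{-1/2}$.
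\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $(\xi_i,\mathcal F_i)_{i\ge1}$ be a sequence of martingale differences, and write
$$S_n=\sum_{i=1}^n\xi_i,\qquad [S]_n=\sum_{i=1}^n\xi_i^2 .$$
Under a symmetry assumption, a bound on $[S]_n$ is enough for a Gaussian tail.

\begin{theorem}[De la Pe\~{n}a \cite{d}]\label{tA}
If the $\xi_i$ are conditionally symmetric, then for $x,v>0$,
$$\PP\big(S_n\ge x,\ [S]_n\le v^2\big)\le\exp\Big\{-\frac{x^2}{2v^2}\Big\}.$$
\end{theorem}

Symmetry is needed here only to ensure that
\begin{equation}\label{can}
\EE\big[e^{\lambda\xi_i-\lambda^2\xi_i^2/2}\,\big|\,\mathcal F_{i-1}\big]\le1\qquad\text{for all }\lambda>0 .
\end{equation}
This is the conditional form of the canonical assumption of de la Pe\~{n}a, Klass and Lai \cite{dkl}. Bercu and Touati \cite{bt} verified it for differences that are heavy on left. Fan, Grama and Liu \cite[(1.11)]{fgl} state the maximal version of Theorem \ref{tA} under (\ref{can}).

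Exponential bounds can often be improved by a factor of order $v/x$, which Talagrand \cite{t} called the missing factor. For example, conditioning on the $|\xi_i|$ and using a bound for Rademacher sums gives the following, where $\Phi$ is the standard normal distribution function.

\begin{theorem}[Pinelis \cite{p}, with the constant of Bentkus and Dzindzalieta \cite{bd}]\label{tB}
If the $\xi_i$ are independent and symmetric, then for $x,v>0$,
$$\PP\big(S_n\ge x,\ [S]_n\le v^2\big)\le3.18\,\big(1-\Phi(x/v)\big).$$
\end{theorem}

We now pass to continuous time, with the notation of Jacod and Shiryaev \cite{js}. Let $\mu$ be the random measure of a multivariate point process $(T_k,Z_k)_{k\ge1}$, with $\mu([0,t]\times\RR)<\infty$ for all $t$, and let $\nu$ be its compensator. For $W\in G_{loc}(\mu)$ put
$$M=W\ast(\mu-\nu),\qquad [M]_t=\sum_{s\le t}|\Delta M_s|^2,$$
and let $a_t=\nu(\{t\}\times\RR)$ and $\hat W_t=\int W(t,z)\,\nu(\{t\},dz)$. Denote the jump measure of $M$ by $\mu^M$ and its compensator by $\nu^M$. With
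$$h(z)=e^{z-z^2/2},\qquad g(z)=h(z)-1-z,$$
define
\begin{equation}\label{defS}
\tS(\lambda)_t=g(\lambda z)\ast\nu^M_t
=g\big(\lambda(W-\hat W)\big)\ast\nu_t+\sum_{s\le t}(1-a_s)\,g(-\lambda\hat W_s).
\end{equation}
The event of interest is
$$B(x,v)=\big\{M_t\ge x,\ [M]_t\le v^2\text{ for some }t>0\big\}.$$

\begin{theorem}[{Liu, Ulyanov and Wang \cite[Theorem 2.2]{luw}}]\label{tC}
Suppose that
\begin{equation}\label{H}
\tS(\lambda)_t\le0\qquad\text{for all }t>0,\ \lambda>0 .
\end{equation}
Then $\PP(B(x,v))\le\exp\{-x^2/(2v^2)\}$ for all $x,v>0$.
\end{theorem}

In \cite{luw} the last sum in (\ref{defS}) is printed with $+\lambda^2\hat W_s^2/2$ in the exponent. The printed condition implies (\ref{H}), and that sum vanishes in all our examples. Our results therefore hold with either sign.

How far can Theorem \ref{tC} be improved? Let $\cM$ be the class of all such $M$, on any stochastic basis, that satisfy (\ref{H}). We also consider two subclasses:
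\begin{itemize}
\item $\cM_q$, in which $M$ is quasi-left continuous;
\item $\cM_c$, in which $t\mapsto\tS(\lambda)_t$ is nonincreasing for every $\lambda>0$.
\end{itemize}
Discrete time is the case $T_k=k$, $Z_k=\xi_k$, $W(t,z)=z$. There
$$\tS(\lambda)_k=\sum_{i\le k}\big(\EE[h(\lambda\xi_i)\,|\,\mathcal F_{i-1}]-1\big),$$
so membership of $\cM_c$ is exactly (\ref{can}). The three classes are invariant under multiplication by positive constants. Hence
$$\Pi(u)=\sup_{M\in\cM}\PP(B(x,v))$$
depends only on $u=x/v$, as do the suprema $\Pi_q(u)$ and $\Pi_c(u)$ over the subclasses.

Approximating Brownian motion shows that each supremum is at least $2(1-\Phi(u))$, which for large $u$ is of order $u^{-1}e^{-u^2/2}$. Theorem \ref{tB} suggests that this might be the true order. Sub-Gaussian bounds for crossing a whole line are known to be sharp, see Howard et al.\ \cite[Section 5]{hrms}. That does not settle the question, since $B(x,v)$ concerns a quadrant which meets the relevant line only at its corner.

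We find $\Pi(u)$ for every $u>0$. Theorem \ref{tC} cannot be improved at all when $x\ge v$, and we give its optimal replacement when $x<v$. A main aim of \cite{luw} was to dispense with quasi-left continuity, and this turns out to change the answer: $\Pi_q(u)=e^{-u^2/2}$ precisely when $u^2$ is an integer. The same holds for $\Pi_c$. We do not compute $\Pi_q$ and $\Pi_c$ at the other points, but we show that both are asymptotic to $e^{-u^2/2}$. We make no optimality claim for the smaller classes of conditionally symmetric or heavy on left martingales.

Our upper bound uses Burkholder's method of special functions \cite{b}. Such functions have given exact tails under other hypotheses: see Stolyarov et al.\ \cite{svzz} for martingales with uniformly bounded square function, and Storopoli \cite{s} for sums of $[0,1]$-valued variables and their compensators. Our examples build on the classical fact that all-or-nothing martingales give equality in Ville's inequality at suitable levels; see, e.g., \cite[Section 5.1]{dk}. The difficulty here is that a single process must satisfy (\ref{H}) for all $\lambda$ at once.

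Section 2 contains the three main theorems and their proofs, and Section 3 treats ratios. The letter $C$ stands for absolute constants, and $C_n$, $C_K$ for constants depending only on the subscript.

\section{The main results and their proofs}

We first collect some elementary facts. The function $h$ increases on $(-\infty,1]$ and decreases on $[1,\infty)$, with $h(0)=h(2)=1$ and $h(1)=\sqrt e$. Also $g(z)\sim-z^3/3$ as $z\to0$, and
\begin{equation}\label{el}
\begin{gathered}
g''(z)=z(z-2)h(z),\qquad |g'(z)|\le C(z^2\wedge1),\\
zg(z)\le0,\qquad g(z)+g(-z)\le0 .
\end{gathered}
\end{equation}
Since $h$ is concave on $[0,2]$ and decreasing afterwards,
\begin{equation}\label{tan}
h(\lambda b)\le h(b)\big(1+b(1-b)(\lambda-1)\big),\qquad0\le b\le1,\ \lambda\ge0 .
\end{equation}

Next, $|z|\ast\nu^M_t<\infty$. This follows from (\ref{defS}) with $|z|$ in place of $g(\lambda z)$, because $\nu([0,t]\times\RR)$ and $|z|1_{\{|z|>1\}}\ast\nu^M_t$ are finite and $(1-a_s)\hat W_s=\int(W-\hat W)\,\nu(\{s\},dz)$. So $M$ has finite variation on compact intervals. Moreover $\tS(\lambda)_t$ is continuous in $\lambda$, and the null set in (\ref{H}) can be chosen independently of $\lambda$.

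Finally, for every bounded positive predictable process $(\lambda_t)$,
\begin{equation}\label{Y}
Y=\exp\Big\{\lambda\cdot M-\tfrac12\lambda^2\cdot[M]-g(\lambda z)\ast\nu^M\Big\}
\quad\text{is a supermartingale.}
\end{equation}
The argument is that of \cite{luw}. Put $R=g(\lambda z)\ast\nu^M$, so that $\Delta R>-1$, and consider the local martingale
\begin{equation}\label{N}
N=\lambda\cdot M+g(\lambda z)\ast\mu^M-R .
\end{equation}
Then $Y=\mathcal E(N+R)e^{-R}$, where $\mathcal E$ is the Dol\'eans-Dade exponential. This is the product of the positive local martingale $\mathcal E((1+\Delta R)^{-1}\cdot N)$ and the nonincreasing process $\mathcal E(R)e^{-R}$.

Our first result solves the extremal problem in the full class.

\begin{theorem}\label{t1}
For every $u>0$ we have $\Pi(u)=\Psi(u)$, where
$$
\Psi(u)=\begin{cases}
\displaystyle\min_{0\le\lambda\le1}\big(1+(1-u)\lambda\big)e^{-\lambda+\lambda^2/2},&0<u<1,\\[2mm]
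e^{-u^2/2},&u\ge1 .
\end{cases}
$$
The supremum is unchanged if it is taken only over those $M\in\cM$ that are partial sums of finitely many independent centered variables with at most three values each.
\end{theorem}

\begin{proof}
For $u\ge1$ the upper bound is Theorem \ref{tC}, that is, Ville's inequality for (\ref{Y}) with $\lambda=x/v^2$. Steps 1 and 2 prove the upper bound for $u<1$. Steps 3--6 prove the lower bound.

\medskip\noindent\emph{Step 1: a deterministic inequality.}
Let $\phi(y)=e^y$ for $y\le0$ and $\phi(y)=1+y$ for $y\ge0$. This function is convex and $C^1$, with $0<\phi'\le\phi\le\exp$ and $\phi'\le1$. For $y,z\in\RR$ and $s\in[0,1]$ put
$$A(y,s,z)=\frac{\phi(y)+\phi'(y)(h(z)-1)}{h(s)}\ge0 .$$
We claim that if $|z|\le s$, $s'=\sqrt{s^2-z^2}$ and $\delta=z+s'-s$, then
\begin{equation}\label{key}
\min\Big\{1,\frac{\phi(y+\delta)}{h(s')}\Big\}\le A(y,s,z).
\end{equation}
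We may assume $s>0$. Since $h(z)h(s')=h(s)e^\delta$, for $y\le0$ we have
\begin{equation}\label{neg}
A(y,s,z)=\frac{e^{y+\delta}}{h(s')}\ge\frac{\phi(y+\delta)}{h(s')} .
\end{equation}
For $y\ge0$, the function $A(y,s,z)=(y+h(z))/h(s)$ is affine and increasing in $y$. It equals $1$ at $y_*=h(s)-h(z)\ge0$. By (\ref{neg}) at $y=0$ and the convexity of $\phi$, it remains to prove $\phi(y_*+\delta)\le h(s')$.

By (\ref{el}), $g''$ decreases on $[0,1]$. Hence so does $g(w)/w^2=\int_0^1(1-\theta)g''(\theta w)\,d\theta$. Together with $wg(w)\le0$, this gives $g(w)\ge w^2g(s)/s^2$ for $|w|\le s$. Therefore $g(z)+g(s')\ge g(s)$, and
$$y_*+\delta=s'+g(s)-g(z)\le s'+g(s')=h(s')-1 .$$
As $h(s')\ge1$, we have $\phi(h(s')-1)=h(s')$, and (\ref{key}) follows.

\medskip\noindent\emph{Step 2: the upper bound for $u<1$.}
Take $v=1$, $x=u$ and $M\in\cM$. Fix a constant $\lambda\in(0,1]$, let $R=\tS(\lambda)$, and let $N$ be given by (\ref{N}). Define
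$$s_t=\lambda\sqrt{(1-[M]_t)^+},\qquad y_t=\lambda(M_t-u)-R_t+s_t,\qquad V_t=\frac{\phi(y_t)}{h(s_t)},$$
$$H_t=\frac{\phi'(y_{t-}-\Delta R_t)}{h(s_{t-})},\qquad G=V_0+H\cdot N .$$
Since $H$ is predictable and $0<H\le1$, $G$ is a local martingale.

The process $s-s_0$ is the sum of its jumps. This follows from the chain rule as long as $[M]_t<1$, and then from a passage to the limit. Hence the finite variation processes $y$ and $N$ have the same pathwise continuous part. Since $\Delta R_t\ne0$ at only countably many times, the change of variables formula gives
\begin{equation}\label{GV}
G_t-V_t=\sum_{r\le t}\big(V_{r-}+H_r\Delta N_r-V_r\big).
\end{equation}
At a time $t>0$, put $y=y_{t-}-\Delta R_t$ and $z=\lambda\Delta M_t$. Then $\Delta N_t=h(z)-1-\Delta R_t$, and $\phi(y_{t-})\ge\phi(y)+\phi'(y)\Delta R_t$ by convexity. If $[M]_t\le1$, then $s_t^2=s_{t-}^2-z^2$ and $y_t=y+z+s_t-s_{t-}$. So Step 1 gives
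\begin{equation}\label{jump}
V_{t-}+H_t\Delta N_t\ge A(y,s_{t-},z)\ge(V_t\wedge1)\,1_{\{[M]_t\le1\}} .
\end{equation}

Let $T=\inf\{t\ge0:V_t\ge1\text{ or }[M]_t>1\}$. By (\ref{GV}) and (\ref{jump}), $G_t\ge V_t>0$ for $t<T$, and
$$G_T\ge(V_T\wedge1)\,1_{\{[M]_T\le1\}}\qquad\text{on }\{T<\infty\}.$$
Thus $G$ stopped at $T$ is a nonnegative supermartingale.

Suppose that $M_t\ge u$ and $[M]_t\le1$ for some $t$. Then (\ref{H}) gives $y_t\ge s_t$, so $V_t\ge(1+s_t)/h(s_t)\ge1$. Hence $T\le t$ and $[M]_T\le1$, and $V_T\ge1$ by right continuity. So $G_T\ge1$ on $B(u,1)$, and
$$\PP(B(u,1))\le V_0=\frac{1+(1-u)\lambda}{h(\lambda)} .$$
Taking the infimum over $\lambda$ proves $\Pi(u)\le\Psi(u)$.

\medskip\noindent\emph{Step 3: large jumps.}
Let $\zeta$ equal $2$ with probability $1/3$ and $-1$ with probability $2/3$. We claim that for every $K\ge1$ there are $\lambda_0,L_0>0$ such that, whenever $|z|,|m|\le K$, $c\ge1/K$ and $L\ge L_0$,
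\begin{align}
g(\lambda z)+c\,\EE g\big(\lambda(L\zeta-m)\big)&\le0&&\text{for }0<\lambda\le\lambda_0,\label{small}\\
\EE h\big(\lambda(L\zeta-m)\big)&\le e^{-\lambda_0^2L^2/8}&&\text{for }\lambda\ge\lambda_0.\label{large}
\end{align}
Put $f(w)=-\EE g(w\zeta)=1-\EE h(w\zeta)$. By (\ref{el}) and the strict convexity of $g$ on $(-\infty,0]$,
$$3f(w)\ge g(-2w)-2g(-w)>0\qquad(w>0).$$
Also $f(w)\sim2w^3/3$ as $w\to0$ and $f(w)\to1$ as $w\to\infty$. Hence $f(w)\ge c_0(w^3\wedge1)$ for an absolute constant $c_0>0$.

Let $w=\lambda L$ with $L\ge2K$. By the bound on $g'$, both $|g(\lambda z)|$ and $|g(\lambda(L\zeta-m))-g(w\zeta)|$ are at most
$$C_K\lambda(w^2\wedge1)\le C_K(\lambda+L^{-1})(w^3\wedge1).$$
So the left side of (\ref{small}) is at most $c\,[C_K(\lambda+L^{-1})-c_0](w^3\wedge1)$. This is nonpositive when $\lambda_0$ is small and $L_0$ is large. Enlarge $L_0$ so that $\lambda_0L_0\ge4$. Then (\ref{large}) holds, because $L\zeta-m$ is either at most $-L/2$ or at least $3L/2$.

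\medskip\noindent\emph{Step 4: following a prescribed path.}
Call a finite list $(z_i,p_i)_{i\le\ell}$ in $\RR\times(0,1]$ \emph{admissible} if
\begin{equation}\label{adm}
\sum_{i\le\ell}\big(p_ih(\lambda z_i)-1\big)\le0\qquad\text{for all }\lambda\ge0 .
\end{equation}
We claim that for every admissible list and every $\eta>0$ there is an $M\in\cM$, of the form stated in the theorem, whose terminal values satisfy
\begin{equation}\label{real}
\PP\Big(M_\infty=\sum_iz_i,\quad0\le[M]_\infty-\sum_iz_i^2\le\eta\Big)\ge\prod_ip_i-\eta .
\end{equation}

Suppose first that every partial sum in (\ref{adm}) is nonpositive. Let $0<\eps<1$ and $q_i=(1-\eps)p_i$. Take independent variables $\xi_i$ such that $\xi_i=z_i$ with probability $q_i$, and otherwise $\xi_i$ is distributed as $L\zeta-q_iz_i/(1-q_i)$. They are centered, so $\EE h(\lambda\xi_i)-1=\EE g(\lambda\xi_i)$. Apply Step 3 with $c=(1-q_i)/q_i$ and one $K$ for all $i$. For large $L$ we get
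\begin{equation}\label{one}
\EE h(\lambda\xi_i)-1\le
\begin{cases}0,&0<\lambda\le\lambda_0,\\(1-\eps)\big(p_ih(\lambda z_i)-1\big),&\lambda\ge\lambda_0 .\end{cases}
\end{equation}
Thus $M_t=\sum_{i\le t\wedge\ell}\xi_i$ belongs to $\cM$. With probability at least $(1-\eps)^\ell\prod_ip_i$ we have $\xi_i=z_i$ for all $i$. For small $\eps$ this gives (\ref{real}).

For a general admissible list, let $\Lambda=\sum_i|z_i|$, take an integer $k\ge2\ell$, and put $\delta=2\Lambda/k$. Place $k$ copies of $(-\delta,1)$ before the list and $k$ copies of $(\delta,1)$ after it. We check that all partial sums for the new list are nonpositive.

Each of the first $k$ terms is nonpositive. Since $1-h(-w)\ge(w\wedge1)/2$ for $w\ge0$, their total is at most $-\min(\lambda\Lambda,\ell)$. Each original term is at most $\min(\lambda|z_i|,1)$, so the partial sums stay nonpositive up to index $k+\ell$. From there on they are affine in the index. The last one is nonpositive by (\ref{adm}) and $h(w)+h(-w)\le2$.

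The extension preserves $\sum z_i$ and $\prod p_i$, and it adds $8\Lambda^2/k$ to $\sum z_i^2$. Taking $k$ large and using the first case proves (\ref{real}).

\medskip\noindent\emph{Step 5: a list for $u\ge1$.}
Put $n=u^2$, $r=n-\lfloor n\rfloor+1\in[1,2)$ and
$$a=\frac{r+\sqrt{2r-r^2}}2,\qquad b=\frac{r-\sqrt{2r-r^2}}2 .$$
Then $a+b=a^2+b^2=r$ and $0\le b<1$. Hence $a(a-1)=b(1-b)\in[0,1/4]$, and $1\le a<5/4$. We show that
\begin{equation}\label{two}
F(\lambda):=\frac{h(\lambda a)}{h(a)}+\frac{h(\lambda b)}{h(b)}\le2\qquad(\lambda\ge0).
\end{equation}
On $[0,8/5]$ the function $F$ is concave, with $F(1)=2$ and $F'(1)=a(1-a)+b(1-b)=0$. So (\ref{two}) holds there. For $\lambda=1+t$ with $t\ge3/5$, we have
$$\frac{h(\lambda a)}{h(a)}=e^{ta(1-a)-t^2a^2/2}\le e^{-t^2/2},\qquad
\frac{h(\lambda b)}{h(b)}\le\min\Big(1+\frac t4,\sqrt e\Big),$$
where we used (\ref{tan}). If $3/5\le t\le2$, then $t^2-4t+2\le0$, and so
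$$e^{-t^2/2}\le(1+t^2/2)^{-1}\le1-t/4 .$$
If $t\ge2$, then $F(\lambda)\le e^{-2}+\sqrt e<2$. This proves (\ref{two}).

Let the $z_i$ be $a$, $b$ and $\lfloor n\rfloor-1$ ones, and let $p_i=1/h(z_i)\le1$. By (\ref{two}) and $h\le h(1)$, the list is admissible. It satisfies
\begin{equation}\label{list}
\sum_iz_i=\sum_iz_i^2=n,\qquad\prod_ip_i=e^{-n/2}.
\end{equation}
By (\ref{real}), $\Pi(u')\ge\Psi(u)$ for every $0<u'<u$.

\medskip\noindent\emph{Step 6: a list for $u<1$.}
Take the pair $(1,p^{(j)})$ and $j$ copies of $(-(1-u)/j,\,1)$, where
$$p^{(j)}=\inf_{\lambda\ge0}\frac{1+j\big(1-h(-\lambda(1-u)/j)\big)}{h(\lambda)}\in[e^{-1/2},1].$$
This list is admissible by the definition of $p^{(j)}$. The numerator increases in $\lambda$ and $h$ decreases on $[1,\infty)$, so the infimum may be taken over $[0,1]$. There the numerator tends uniformly to $1+(1-u)\lambda$ as $j\to\infty$. Hence $p^{(j)}\to\Psi(u)$, while $\sum z_i=u$ and $\sum z_i^2\to1$. Again (\ref{real}) gives $\Pi(u')\ge\Psi(u)$ for every $0<u'<u$.

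Since $\Psi$ is continuous on $(0,\infty)$, letting $u\downarrow u'$ in Steps 5 and 6 completes the proof.
\end{proof}

Rescaling (\ref{real}) and (\ref{list}) gives the following statement, which is used in Section 3.

\begin{proposition}\label{p1}
For all $x\ge v>0$ and $\eta>0$, there are $M\in\cM$ and a deterministic time $t$ such that
$$\PP\big(M_t=x,\ v^2\le[M]_t\le v^2+\eta\big)\ge e^{-x^2/(2v^2)}-\eta .$$
\end{proposition}

\begin{remark}
For $0<u<1$, the choice $\lambda=u$ shows that $\Psi(u)<e^{-u^2/2}$. The minimizer $\lambda\in(0,1)$ satisfies
$$u=\frac{\lambda^2}{1-\lambda+\lambda^2},\qquad\Psi(u)=\frac{e^{-\lambda+\lambda^2/2}}{1-\lambda+\lambda^2}.$$
In particular $1-\Psi(u)\sim\frac23u^{3/2}$ as $u\to0$. So the smallest possible probability of the complement of $B(x,v)$ has order $u^{3/2}$, whereas Theorem \ref{tC} guarantees only order $u^2$.
\end{remark}

The examples above jump at predictable times, and their compensators are allowed to increase. The next theorem shows that both features are necessary when $u>1$ and $u^2$ is not an integer.

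\begin{theorem}\label{t2}
For $u>0$, the following are equivalent:
$$\text{\rm(i) }\ \Pi_q(u)=e^{-u^2/2};\qquad\text{\rm(ii) }\ \Pi_c(u)=e^{-u^2/2};\qquad\text{\rm(iii) }\ u^2\text{ is an integer}.$$
\end{theorem}

\begin{proof}
Scale so that $x=v^2=n$, where $n=u^2$, and write $B=B(n,\sqrt n)$.

Suppose that $n$ is an integer. Let $\xi$ be the variable of Step 4 for the pair $(1,e^{-1/2})$. By (\ref{one}), $\EE g(\lambda\xi)\le0$ for all $\lambda>0$. Since $\xi$ is centered, a compound Poisson process with this jump law lies in $\cM_q\cap\cM_c$. Its first $n$ jumps all equal $1$ with probability at least $(1-\eps)^ne^{-n/2}$. Letting $\eps\to0$ proves (i) and (ii).

Conversely, let $M$ belong to $\cM_q$ or to $\cM_c$, and suppose that $\PP(B)\ge e^{-n/2-\gamma}$ with $0<\gamma\le1/4$. We shall prove
\begin{equation}\label{dist}
\operatorname{dist}(n,\mathbb Z)\le C_n\gamma^{1/4}.
\end{equation}
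Under (i) or (ii) we can take $\gamma$ arbitrarily small, so this gives (iii).

Let $\tau=\inf\{t:M_t\ge n\}$, so that $B=\{\tau<\infty,\ [M]_\tau\le n\}$. Write $\EE_B$ for expectation given $B$. For any positive supermartingale $Y$ with $Y_0=1$, optional stopping and Jensen's inequality give
\begin{equation}\label{jen}
\EE_B\log Y_\tau\le-\log\PP(B)\le n/2+\gamma .
\end{equation}
Applying this to (\ref{Y}) with $\lambda=1$, we get
\begin{equation}\label{eta}
\EE_B\eta\le\gamma,\qquad\text{where}\quad\eta=(M_\tau-n)+\tfrac12(n-[M]_\tau)-\tS(1)_\tau .
\end{equation}
Each of the three terms of $\eta$ is nonnegative on $B$.

Put $D=M-[M]-\Sigma$, where $\Sigma=0$ in the case of $\cM_c$ and $\Sigma=zg'(z)\ast\nu^M$ in the case of $\cM_q$. In both cases $\Sigma$ is continuous and of finite variation, so
\begin{equation}\label{QD}
[D]_t=\sum_{s\le t}(\Delta M_s)^2(1-\Delta M_s)^2 .
\end{equation}
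We claim that, for every predictable $\theta$ with $|\theta|\le\sqrt\gamma$,
\begin{equation}\label{both}
\EE_B|D_\tau|\le C_n\sqrt\gamma,\qquad\EE_B(\theta\cdot D)_\tau\le C_n\gamma .
\end{equation}
On $B$ we have $0\le M_\tau-[M]_\tau\le2\eta$, and the process (\ref{Y}) with $\lambda=1+\theta$ satisfies
\begin{equation}\label{logY}
\log Y_\tau\ge\frac n2+\big(\theta\cdot(M-[M])\big)_\tau-\frac{\gamma n}2-g\big((1+\theta)z\big)\ast\nu^M_\tau .
\end{equation}

\emph{The case of $\cM_c$.} Disintegrate $\nu^M(dt,dz)=dA_t\,K_t(dz)$ with $A=|z|\ast\nu^M$. For $dA$-almost every $t$, we have $\int g(\lambda z)K_t(dz)\le0$ for all rational $\lambda>0$, and hence for all $\lambda>0$. Therefore $g((1+\theta)z)\ast\nu^M_\tau\le0$, and (\ref{both}) follows from (\ref{jen}), (\ref{eta}) and (\ref{logY}).

\emph{The case of $\cM_q$.} Let $U=(z^2\wedge1)\ast\nu^M_\tau$. By quasi-left continuity,
$$\exp\big\{-[M]+(1-e^{-z^2})\ast\nu^M\big\}=\mathcal E\big((e^{-z^2}-1)\ast(\mu^M-\nu^M)\big)$$
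is a positive local martingale. So (\ref{jen}) gives $\EE_BU\le C_n$. By Taylor's formula and (\ref{el}),
\begin{equation}\label{tay}
\big|g((1+\vartheta)z)-g(z)-\vartheta zg'(z)\big|\le C\vartheta^2(z^2\wedge1)\qquad(|\vartheta|\le1/2).
\end{equation}
Combining (\ref{tay}) with $\tS(1\pm\sqrt\gamma)_\tau\le0$, we find
$$|\Sigma_\tau|\le\eta/\sqrt\gamma+C\sqrt\gamma\,U\qquad\text{on }B .$$
This proves the first bound in (\ref{both}). Inserting (\ref{tay}) in (\ref{logY}) and using $\tS(1)_\tau\le0$, we get
$$\log Y_\tau\ge n/2+(\theta\cdot D)_\tau-\gamma(n/2+CU)\qquad\text{on }B .$$
The second bound now follows from (\ref{jen}).

We next deduce that $[D]_\tau$ is small. We use a pathwise inequality in the spirit of Beiglb\"ock and Siorpaes \cite{bs}. Put $\rho=(1+n(1+\sqrt n)^2)^{1/2}$. By (\ref{QD}), $[D]_\tau\le\rho^2-1$ on $B$. Define
$$\Gamma=\sqrt{D^2+\max(\rho^2-[D],1)},\qquad\theta=-\sqrt\gamma\,D_-/\Gamma_- .$$
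On $B$ and up to time $\tau$ we have $\Gamma^2=\rho^2+2D_-\cdot D$. By the concavity of the square root, $\Gamma_\tau\le\rho+((D_-/\Gamma_-)\cdot D)_\tau$. Hence
$$\frac{(\theta\cdot D)_\tau}{\sqrt\gamma}\ge\rho-\Gamma_\tau\ge\frac{[D]_\tau}{2\rho}-|D_\tau| ,$$
and (\ref{both}) yields $\EE_B[D]_\tau\le C_n\sqrt\gamma$.

Finally, let $J$ be the number of jumps of $M$ in $[0,\tau]$ that exceed $1/2$. On $B$ we have $J\le4n$. Note that $z^2\le4z^2(1-z)^2$ for $z\le1/2$, and $|z^2-1|\le3z|1-z|$ for $z>1/2$. By (\ref{QD}) and the Cauchy--Schwarz inequality,
$$\operatorname{dist}(n,\mathbb Z)\le|n-J|\le2\eta+4[D]_\tau+6\sqrt{n[D]_\tau}\qquad\text{on }B .$$
Taking $\EE_B$ proves (\ref{dist}).
\end{proof}

\begin{remark}
In the first part of the proof, one may use $n$ independent copies of $\xi$ instead of a compound Poisson process. So Theorem \ref{t2} also applies in discrete time. Under (\ref{can}), the bound $e^{-x^2/(2v^2)}$ of \cite[(1.11)]{fgl} is the exact supremum if and only if $x^2/v^2$ is an integer, and it is then approached by i.i.d.\ sums.
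\end{remark}

The loss at noninteger values of $u^2$ disappears as $u\to\infty$. This is already so for compound Poisson processes whose jumps are negligible compared with $v$.

\begin{theorem}\label{t3}
There is an absolute constant $C$ such that, whenever $u=x/v\ge C$, some compensated compound Poisson process $M\in\cM_q\cap\cM_c$ satisfies
$$|\Delta M|\le Cv\,\frac{\sqrt{\log u}}u,\qquad
\PP(B(x,v))\ge\Big(1-C\,\frac{\sqrt{\log u}}u\Big)e^{-u^2/2}.$$
In particular, $\Pi_q(u)\sim\Pi_c(u)\sim e^{-u^2/2}$ as $u\to\infty$.
\end{theorem}

\begin{proof}
Again take $x=v^2=n=u^2$, with $n$ large. Put
$$k=\lceil n\rceil,\qquad a=\sqrt{n/k},\qquad\gamma=3\sqrt{(\log k)/k},$$
$$m_0=a(1-a)h(a),\qquad m=\frac{m_0}{1+\gamma},\qquad c=h(a)-1-m_0+\frac{7\gamma}k .$$
Then $0\le1-a\le1/k$, $0\le m_0\le2/k$ and $1/2\le c\le1$. We have
\begin{equation}\label{margin}
h(\lambda a)-1-m\lambda-c\le-\gamma/k\qquad(\lambda\ge0).
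\end{equation}
For $\lambda\le3$ this follows from (\ref{tan}) and $(m_0-m)\lambda\le6\gamma/k$. For $\lambda\ge3$ it follows from $h(\lambda a)\le1$.

Let $M$ be the compensated compound Poisson process with jumps of size $a$ at rate $1$, and with jumps distributed as $\chi=L\zeta-(a-m)/c$ at rate $c$. Its drift between jumps is $-m$, and
$$\frac{\tS(\lambda)_t}t=g(\lambda a)+c\,\EE g(\lambda\chi)=h(\lambda a)-1-m\lambda-c+c\,\EE h(\lambda\chi).$$
Use Step 3 with $K=2$, and choose $L=C\sqrt{\log n}$ so that $e^{-\lambda_0^2L^2/8}\le\gamma/k$. By (\ref{small}), (\ref{large}) and (\ref{margin}), the last display is nonpositive for all $\lambda>0$. Thus $M\in\cM_q\cap\cM_c$, and its jumps obey the stated bound.

Let $\sigma$ be the time of the $k$th jump of size $a$, which has the Gamma$(k,1)$ law. Put $t_*=(1+\gamma)k/h(a)$. If $\sigma\le t_*$ and no jump of the other kind precedes $\sigma$, then $[M]_\sigma=ka^2=n$ and $M_\sigma\ge ka-mt_*=n$. Therefore
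$$\PP(B(x,v))\ge\int_0^{t_*}\frac{t^{k-1}e^{-(1+c)t}}{(k-1)!}\,dt=(1+c)^{-k}\,\PP\big(\sigma\le(1+c)t_*\big).$$
By the definition of $c$,
$$1-\frac1k\le\frac{1+c}{h(a)}\le\exp\Big\{-a(1-a)+\frac{7\gamma}k\Big\}.$$
Hence $(1+c)^{-k}\ge e^{-n/2-7\gamma}$ and $(1+c)t_*\ge(1+\gamma)(k-1)$. For large $k$, the Chernoff bound gives $\PP(\sigma>(1+\gamma)(k-1))\le1/k$. So $\PP(B(x,v))\ge(1-1/k)e^{-7\gamma}e^{-n/2}$, which is the claim.
\end{proof}

\section{Application}

We turn to events involving ratios. For $x,\beta,v>0$ and $\alpha\in\RR$, let
$$E=\big\{M_t\ge(\alpha+\beta[M]_t)x,\ [M]_t\ge v^2\text{ for some }t>0\big\}.$$
For $M\in\cM$, Theorem 2.4 of \cite{luw} states that
\begin{equation}\label{old}
\PP(E)\le\exp\Big\{-\frac{x^2}4\Big(\alpha\beta+\frac{\beta^2v^2}2\Big)\Big\}.
\end{equation}
The upper bound below is the standard line-crossing argument of \cite{d,hrms}. What is new is that it is exact.

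\begin{theorem}\label{t4}
Put $w=\max(v^2,\alpha/\beta)$ and $u=x(\alpha+\beta w)/\sqrt w$. If $u>0$, then
$$\sup_{M\in\cM}\PP(E)\le e^{-u^2/2},$$
and equality holds if $u\ge1$. In particular, the factor $1/4$ in (\ref{old}) can be replaced by $1$, and by no larger constant.
\end{theorem}

\begin{proof}
Let $\lambda=u/\sqrt w$. The affine function
$$q\mapsto\lambda x(\alpha+\beta q)-\lambda^2q/2$$
equals $u^2/2$ at $q=w$. Its slope $\lambda x(\beta-\alpha/w)/2$ is nonnegative, and it vanishes if $w>v^2$. So the function is at least $u^2/2$ on $[v^2,\infty)$. By (\ref{H}), the supermartingale (\ref{Y}) therefore reaches $e^{u^2/2}$ on $E$, and Ville's inequality gives the upper bound.

Now let $u\ge1$ and take $x'>x(\alpha+\beta w)$, so that $x'>\sqrt w$. For small $\eta$, the event $\{M_t=x',\ w\le[M]_t\le w+\eta\}$ is contained in $E$. Proposition \ref{p1} gives $\sup_{\cM}\PP(E)\ge e^{-x'^2/(2w)}$. Letting $x'\downarrow x(\alpha+\beta w)$ proves equality.

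For the last assertion we may assume $\alpha\beta+\beta^2v^2/2>0$, since the bound is trivial otherwise. Then $u>0$, and
$$\frac{u^2}2=x^2\Big(\frac{\alpha^2}{2w}+\alpha\beta+\frac{\beta^2w}2\Big)\ge x^2\Big(\alpha\beta+\frac{\beta^2v^2}2\Big).$$
So the factor $1$ is valid. When $\alpha=0$ and $x\beta v\ge1$, the resulting bound equals the supremum, so no larger factor is valid.
\end{proof}

\end{document}
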